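# PS-GKS Can Stagnate for Linearly Many Iterations Despite a Clustered Priorconditioned Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse reconstructions are often computed by solving reweighted least squares problems on a growing subspace. The priorconditioned method PS-GKS of Lindbloom, Pasha, Glaubitz, and Marzouk is supported by bounds on the spectra of these problems. We show that neither their condition numbers nor their numbers of distinct eigenvalues control its iteration count.

Fix an analytic weight rule that is strictly decreasing in the modulus, and an initial Krylov dimension $h\ge4$. For each $S=8^kh$ we construct a problem with identity sparsifying transform and an $S$-sparse minimizer. On it, PS-GKS, started from zero and run without restarts in exact arithmetic, keeps a constant relative error for more than $4S/(7h)$ iterations. Throughout, both spectral quantities are bounded by a large constant independent of $S$, and conjugate gradients solves each reweighted system in at most $h+5$ steps. Without priorconditioning, the method reaches a prescribed accuracy at its second iteration.

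The order $S$ is optimal under conditions that the examples satisfy. With a uniformly conditioned forward operator, bounded solution entries and weights, and a small regularization parameter, PS-GKS converges linearly after a delay of $O(S)$ iterations.

**Key words.** priorconditioning, generalized Krylov subspace, sparsity, iteratively reweighted least squares, lower bound

**AMS subject classifications.** 65F10, 65F22, 65K10

## 1. Introduction

Consider the linear inverse problem $b=Ax+e$, where $A\in\mathbb R^{M\times N}$ is known, $e$ is noise, and $\Psi x$ is expected to be sparse for a given $\Psi\in\mathbb R^{K\times N}$. Deterministic and hierarchical Bayesian treatments both lead to the iteratively reweighted least squares (IRLS) scheme

$$x_\ell=\arg\min_{x}\left\{\|Ax-b\|_2^2+\mu\|W_\ell\Psi x\|_2^2\right\},\qquad W_\ell=\operatorname{diag}\big(\omega(\Psi x_{\ell-1})\big),\tag{1.1}$$

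where the weight rule $\omega$ acts entrywise. Generalized Krylov subspace (GKS) methods [10, 11, 7] restrict (1.1) to a subspace that gains one residual per iteration. Following [13], we call this S-GKS.

Priorconditioning [1] is the change of variables $z=W_\ell\Psi x$. Lindbloom, Pasha, Glaubitz, and Marzouk [13] proposed growing the subspace in the variable $z$. Their method, PS-GKS, clearly outperforms S-GKS in their experiments. Extending [14], they bound the eigenvalues and the condition number of each priorconditioned system [13, Theorem 4.3 and (4.6)]. They then appeal to the behavior of conjugate gradients (CG) on clustered spectra.

That argument concerns one system at a time, whereas PS-GKS carries its basis from each system to the next. We ask how much of it can be turned into a theorem about the method itself.

Existing results do not settle this. The convergence proofs for S-GKS [7], for its recent limited memory variant [16], and for reweighted flexible methods [4, 15] use search spaces that contain the previous iterate. The search spaces of PS-GKS need not. The closest lower bound is due to Knyazev and Lashuk [8]. They show that adversarial variable preconditioners slow CG to the steepest descent rate, which still depends only on the condition number. Other limits of clustering arguments are discussed in [3]. We know of no published iteration bound for PS-GKS.

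### Our contribution

1. We prove that PS-GKS can need $\Omega(S)$ iterations on a problem with an $S$-sparse minimizer, although CG solves each of its systems in $O(1)$ steps (Theorem 4.1). Even the steepest descent rate is lost, with preconditioners that the method generates itself. For the $\ell_1$ weights and initial dimension used in [13], the relative error exceeds 6% from the third iteration until after iteration $N/9$.
2. We prove two upper bounds that are linear in $S$ and are attained in this respect by the same examples. The first concerns the quality of the subproblem solutions and holds for every $\Psi$ and all weights (Theorem 4.3). The second gives linear convergence to the minimizer after a delay of $O(S)$, under stronger assumptions (Theorem 4.4).
3. We show that the lower bound persists for $\ell_p$ weights when $\mu$ is selected by the discrepancy rule of [13] (Corollary 4.5).

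We prescribe the iterates first and then build a matrix that produces them, a strategy familiar from Greenbaum, Pták, and Strakoš [5]. Here the matrix must also be symmetric, positive definite, and uniformly conditioned, and it must be consistent with the nonlinear weight update.

### Outline

Section 2 describes the weight rules. Section 3 recalls the methods and illustrates the obstruction. Section 4 contains the results, and Section 5 concludes. The longer proofs are in the appendices. All statements refer to exact arithmetic.

## 2. Weight rules for deterministic and Bayesian inverse problems

We call $\omega:\mathbb R\to(0,\infty)$ *admissible* if it is even, real analytic, and strictly decreasing on $[0,\infty)$. The fixed points of (1.1) are the stationary points of

$$\mathcal J(x)=\tfrac12\|Ax-b\|_2^2+\mu\sum_i\phi([\Psi x]_i),\qquad \phi(t)=\int_0^t u\,\omega(u)^2\,du.\tag{2.1}$$

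### 2.1. Deterministic regularization and MM weights

The majorization minimization (MM) weights for smoothed $\ell_p$ regularization are $\omega(t)=(t^2+\varepsilon^2)^{(p-2)/4}$. They are admissible for all $0<p<2$ and $\varepsilon>0$.

### 2.2. Bayesian inverse problems and IAS weights

The iterative alternating sequential (IAS) algorithm with fixed hyper-prior parameters $(r,\beta,\vartheta)$ uses $\omega=(\theta/\vartheta)^{-1/2}$ [2, 13], where $\theta=\theta(t)>0$ solves

$$t^2=2\theta\left[r(\theta/\vartheta)^r-(r\beta-\tfrac32)\right].$$

Suppose that $r<0$ or $r\beta>3/2$. Then the bracket has a positive zero, from which the right-hand side increases to infinity with positive derivative. Hence $\theta$ is an analytic, strictly increasing function of $t^2$, and $\omega$ is admissible.

## 3. Background

### 3.1. S-GKS and PS-GKS

S-GKS minimizes the quadratic in (1.1) over $x\in\mathcal V_{\ell-1}$. It obtains $\mathcal V_\ell$ by adding the residual of the normal equations.

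PS-GKS [13, Section 4.3] first passes to standard form, with operator $\bar A_\ell$ and data $\bar b$. For invertible $\Psi$ these are $\bar A_\ell=A\Psi^{-1}W_\ell^{-1}$ and $\bar b=b$. For other $\Psi$ an oblique pseudoinverse is used, whose form we will not need. Put

$$f_\ell(z)=\big(\|\bar A_\ell z-\bar b\|_2^2+\mu\|z\|_2^2\big)^{1/2},\qquad Q_\ell=\bar A_\ell^T\bar A_\ell+\mu I .$$

One iteration is

$$z_\ell=\arg\min_{z\in\mathcal V_{\ell-1}}f_\ell(z),\qquad r_\ell=Q_\ell z_\ell-\bar A_\ell^T\bar b,\qquad \mathcal V_\ell=\mathcal V_{\ell-1}+\operatorname{span}\{r_\ell\}.\tag{3.1}$$

Optimality gives $r_\ell\perp\mathcal V_{\ell-1}$. For $\Psi=I$ the iterate is $x_\ell=W_\ell^{-1}z_\ell$. If also $x_0=0$, the initial weights are constant, and the standard initialization of both methods is

$$x_0=0,\qquad \mathcal V_0=\mathcal K_h(A^TA,A^Tb).\tag{3.2}$$

The value suggested in [13] is $h=5$. With a constant weight rule, PS-GKS is exactly CG.

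### 3.2. An illustrative example

Consider

$$\pi=(1,\,2,\,2,\,2,\,-2,\,3,\,3,\,-3).\tag{3.3}$$

Its mean on each of the three level sets of $|\pi|$ equals one. Hence $\pi-\mathbf 1$ is orthogonal to every function of $|\pi|$.

Suppose that the solution is $\mathbf 1$, the subspace is $\operatorname{span}\{\mathbf 1,\pi\}$, and the current iterate is $\pi$. S-GKS can represent the solution. PS-GKS can do so only if its subspace contains $\omega(\pi)$, and the nonconstant part of that vector is orthogonal to the subspace.

In our construction, the next residual supplies a direction that repairs these coordinates. That direction is coupled to a new copy of $\pi-\mathbf 1$ on other coordinates, so using it recreates the same situation there. A group of $n$ coordinates supports about $n/7$ mutually orthogonal copies.

## 4. Worst-case analysis

### 4.1. The lower bound

**Theorem 4.1.** *Let $\omega$ be admissible, $h\ge4$, and $\Psi=I$. There are constants $c,C,\eta_0>0$, depending only on $\omega$ and $h$ and satisfying $C\eta_0\le1/2$, with the following property. Let $\mu>0$, $0<\eta\le\eta_0$, $k\ge1$, and*

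$$S=8^kh,\qquad N\ge S,\qquad T=\frac{4\cdot 8^k+3}{7}>\frac{4S}{7h}.$$

*Then there are $A\in\mathbb R^{N\times N}$ and $b\in\mathbb R^N$ such that the spectrum of $(\eta/\mu)A^TA$ lies in $[c,C]$, and $\mathcal J$ has a unique global minimizer $x^\star$, with $S$ nonzero entries and $\|x^\star\|_\infty=1$. With the initialization (3.2), the following hold.*

*(a) For $1\le\ell\le T$, PS-GKS satisfies $r_\ell\ne0$, $\|x_\ell\|_\infty\le C$, and*

$$\|x_\ell-x^\star\|_2\ge c\|x^\star\|_2,\qquad \min_{z\in\mathcal V_{\ell-1}}\|\bar A_\ell z-b\|_2\ge c\|b\|_2 .$$

*(b) For $1\le\ell\le T$, the matrix $Q_\ell$ has condition number at most $C$ and at most $C$ distinct eigenvalues. CG started from zero solves $Q_\ell z=\bar A_\ell^Tb$ in at most $h+5$ steps.*

*(c) The iterates of S-GKS, and those of exact IRLS, satisfy $\|x_\ell-x^\star\|_2\le(C\eta)^{\ell-1}\|x^\star\|_2$ for all $\ell\ge2$.*

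*Proof.* See Appendix A. ∎

For fixed $\eta$, the upper bound [13, (4.6)] on $\kappa(Q_\ell)$ is also independent of $S$ and $N$ in these examples. Part (b) concerns the true spectra, so sharper estimates of the condition number or of the number of distinct eigenvalues cannot yield an iteration bound either.

When $N=S$, the stagnation lasts a constant fraction of the longest possible time. Indeed, at most $N-h$ iterations can have $r_\ell\ne0$, and every other iteration is an exact IRLS step. The theorem also applies to every $0<p<2$, whereas for $p=2$ the method is CG.

**Remark 4.2 (Explicit values and other transforms).** Take $p=1$, $\varepsilon=10^{-3}$, and $h=5$, as in [13]. Then $T>S/9$, and CG needs at most ten steps per system. For small $\eta$, the relative error of PS-GKS exceeds $0.06$ for $3\le\ell\le T$, and it exceeds $0.4$ at the odd indices in this range (Appendix A.4). In contrast, the constant $C$ produced by the proof is very large, and we have not optimized it.

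For any invertible $\Psi$, replacing $A$ by $A\Psi$ leaves $\bar A_\ell$ unchanged. Thus (a) and (b) carry over, with $\Psi x_\ell$ and $\Psi x^\star$ in place of $x_\ell$ and $x^\star$.

### 4.2. Matching upper bounds

Fix an index set $\mathcal I$ of size $S$. Let $q_\ell=r_\ell/\|r_\ell\|_2$, with $q_\ell=0$ if $r_\ell=0$. Let $\alpha_\ell$ be the Euclidean norm of the restriction of $q_\ell$ to $\mathcal I$. The nonzero $q_\ell$ are orthonormal. Bessel's inequality, applied to each coordinate vector with index in $\mathcal I$, gives

$$\sum_{\ell\ge1}\alpha_\ell^2\le S.\tag{4.1}$$

It follows that PS-GKS can only rarely do much worse than a solver that is told the support.

**Theorem 4.3.** *For any $\Psi$, any $\mathcal V_0$, and any sequences of positive weights and regularization parameters,*

$$f_\ell(z_\ell)\le\min_{\operatorname{supp}z\subseteq\mathcal I}f_\ell(z)+\alpha_\ell\sqrt{\kappa(Q_\ell)}\,\|\bar b\|_2 .$$

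*In particular, for $\delta>0$, at most $\kappa S/\delta^2$ of the iterations with $\kappa(Q_\ell)\le\kappa$ exceed this minimum by more than $\delta\|\bar b\|_2$.*

*Proof.* Write $f_\ell(z)=\|y-Bz\|_2$, where $B^TB=Q_\ell$ and $\|y\|_2=\|\bar b\|_2$. Put $u=y-Bz_\ell$. Then $r_\ell=-B^Tu$ and $u\perp Bz_\ell$. For the minimizer $z$ supported in $\mathcal I$,

$$\|u\|_2^2=u^Ty=u^T(y-Bz)-r_\ell^Tz\le\|u\|_2\big(f_\ell(z)+\alpha_\ell\|B\|_2\|z\|_2\big).$$

Since $Bz$ is an orthogonal projection of $y$, we have $\|z\|_2\le\|\bar b\|_2/\sigma_{\min}(B)$. This proves the inequality, and (4.1) gives the count. ∎

The factor $S$ cannot be improved. In Theorem 4.1, stationarity of $x^\star$ reads $A^T(b-Ax^\star)=\mu\,\omega(x^\star)^2x^\star$. It implies

$$\|b\|_2\ge\|Ax^\star\|_2\ge(c\mu/\eta)^{1/2}\|x^\star\|_2\tag{4.2}$$

and $\|b-Ax^\star\|_2=O(\sqrt{\mu\eta})\|x^\star\|_2$. Hence $f_\ell(W_\ell x^\star)=O(\sqrt\eta)\|b\|_2$, while $f_\ell(z_\ell)\ge c\|b\|_2$ for all $\ell\le T$.

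Under stronger assumptions we can bound the error itself.

**Theorem 4.4.** *Let $\omega$ be admissible and $\Gamma\ge1$. There are $c',C',\eta_1>0$, depending only on $\omega$ and $\Gamma$, with the following property. Let $\Psi=I$ and $x_0=0$. Suppose that the spectrum of $(\eta/\mu)A^TA$ lies in $[1/\Gamma,\Gamma]$ for some $\eta\le\eta_1$. Let $x^\star$ be a stationary point of $\mathcal J$ with at most $S$ nonzero entries, $S\ge1$, and $\|x^\star\|_\infty\le\Gamma$. If all weights in the first $\ell$ iterations of PS-GKS are at least $1/\Gamma$, then*

$$\|x_\ell-x^\star\|_2\le \exp(C'S-c'\ell)\,\|x^\star\|_2 .$$

*Proof.* See Appendix B. ∎

For small $\eta$, the problems of Theorem 4.1 satisfy these hypotheses for $\ell\le T$, with $\Gamma$ independent of $S$ and $N$. Under these hypotheses, with $\Gamma$ large enough, the longest possible stagnation therefore has order exactly $S$.

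### 4.3. Regularization parameter selection

In [13, Sections 4.4 and 5], $\mu$ is chosen at each iteration so that $\|Ax_\ell-b\|_2=1.01\sqrt M$. If this equation has no root, a default value $\mu_{\min}>0$ is used.

**Corollary 4.5.** *Take MM weights and $\mu=\mu_{\min}$ in Theorem 4.1. If $\eta$ is sufficiently small, depending also on $\mu_{\min}$ and $N$, then (a) and (b) hold for PS-GKS with this selection rule.*

*Proof.* By (4.2), $c\|b\|_2>1.01\sqrt N$ for small $\eta$. By (a) and induction, none of the first $T$ search spaces contains a vector that attains the target discrepancy. The rule therefore returns $\mu_{\min}$ each time. ∎

## 5. Conclusion and outlook

The analysis in [13] suggests that PS-GKS benefits from good conditioning, from clustered eigenvalues, and from sparsity. The first two do not bound its iteration count, even together. Conditioning combined with sparsity gives the guarantees of Section 4.2, and their linear dependence on $S$ is optimal.

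A CG-type guarantee therefore requires a change to the algorithm. A natural candidate is to add $W_\ell\Psi x_{\ell-1}$ to the subspace before iteration $\ell$, so that the previous iterate remains available.

Our examples are finely tuned, and they do not contradict the experiments in [13]. We make no claim about typical problems or about rounding errors. The forward operators also have large rank. It remains open whether the iteration count can be bounded in terms of $\operatorname{rank}(A)$ and the condition numbers alone.

## Appendix A. Proof of Theorem 4.1

All constants, including those in $O(\cdot)$, depend only on $\omega$ and $h$. The threshold $\eta_0$ is decreased finitely many times, independently of $k$ and $N$. Products and functions of vectors are entrywise.

### A.1. Setup

We construct a symmetric positive definite matrix $H$ and a vector $x^\star$, and set

$$g=Hx^\star+\eta\,\omega(x^\star)^2x^\star,\qquad A=(\mu H/\eta)^{1/2},\qquad b=AH^{-1}g .$$

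Then $x^\star$ is stationary for $\mathcal J$. By (3.1), a vector $x$ is the $\ell$th PS-GKS iterate if and only if

$$W_\ell x\in\mathcal V_{\ell-1}\quad\text{and}\quad v:=W_\ell^{-1}(g-Hx)-\eta W_\ell x\ \perp\ \mathcal V_{\ell-1}.\tag{A.1}$$

In that case $r_\ell=-(\mu/\eta)v$.

Let $n=8^k$. We use the inner product $\langle x,y\rangle=x^Ty/n$ and its norm $\|\cdot\|$. Split the first $S$ coordinates into groups $0,\dots,h-1$ of size $n$. Their indicators $\mathbf 1_j$ are orthonormal. For a vector supported on one group, $\mathbb E$ denotes its mean over that group.

Index each group by $\mathbb F_8^k$, and regard (3.3) as a function on $\mathbb F_8$. Up to scalars there are $(n-1)/7$ nonzero linear forms on $\mathbb F_8^k$. Any two nonproportional forms are jointly uniform on $\mathbb F_8^2$. This is the classical construction of orthogonal arrays of strength two [6].

Put $R=2(n-1)/7$, so that $T=2R+1$. Let $j(0)=0$. For $1\le t\le R$, let $j(t)=1$ if $t$ is odd and $j(t)=2$ if $t$ is even. Choose nonzero forms $\psi_0,\dots,\psi_R$ such that forms with the same $j(t)$ are pairwise nonproportional. Define the following objects, all supported on group $j(t)$:

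- the vectors $\pi_t=\pi\circ\psi_t$ and $\xi_t=\pi_t-\mathbf 1_{j(t)}$, with $\|\xi_t\|^2=9/2$;
- the seven-dimensional space $\mathcal F_t$ of mean-zero functions of $\psi_t$;
- its two-dimensional subspace $\mathcal P_t$ of mean-zero functions of $|\pi_t|$.

The spaces $\mathcal F_t$ are mutually orthogonal. By Section 3.2, $\xi_t\in\mathcal F_t$ is orthogonal to $\mathcal P_t$. Hence the spaces

$$\mathcal L=\operatorname{span}\{\mathbf 1_0,\dots,\mathbf 1_{h-1},\xi_0\},\qquad \mathcal B_t=\mathcal P_t\oplus\operatorname{span}\{\xi_{t+1}\}\quad(0\le t<R)$$

are mutually orthogonal. Each will be invariant under $H$, and $H$ is the identity on the orthogonal complement of their sum.

We define $H$ on these spaces successively. Criterion (A.1) involves $H$ only through $g$ and $Hx$, so later choices do not affect iterates that have already been verified.

We aim for the following state at each odd index, with a constant $m_0\in(0,1/2]$.

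**Property $(I_t)$.** The iterate $x_{2t+1}$ equals $m\pi_t$ on group $j(t)$, for some $m\in[m_0,2]$. It is constant on every other group, equals $1$ on group $3$, and vanishes outside the groups. Moreover,

$$\mathcal L\subseteq\mathcal V_{2t+1}\subseteq\mathcal L\oplus\mathcal B_0\oplus\dots\oplus\mathcal B_{t-1}.$$

### A.2. The first iteration

Let $\hat\xi=\xi_0/\|\xi_0\|$ and $u_\pm=(\mathbf 1_3\pm\hat\xi)/\sqrt2$. For parameters $\nu\in[9/4,3]$ and $s\in(0,1]$, set

$$Hu_-=u_-,\qquad Hu_+=2u_+,\qquad H\mathbf 1_j=\lambda_j\mathbf 1_j\ \ (j\ne3),\qquad x^\star=s\mathbf 1_0+\sum_{j\ge1}\mathbf 1_j,$$

where $\lambda_1=\nu$, $\lambda_2=10$, $\lambda_0=100$, and $\lambda_j=10^{j-1}$ for $j\ge4$.

**Lemma A.1.** *There are $s_0,m_0>0$ such that, for every sufficiently small $\eta$, some $(\nu,s)\in[9/4,3]\times[s_0,1]$ gives $(I_0)$, $r_1\ne0$, and $\|x_1\|_\infty\le C$.*

*Proof.* The restriction of $H$ to $\mathcal L$ has $h+1$ distinct eigenvalues $\nu_i$, and $g\in\mathcal L$ has positive coordinates in the above eigenbasis. Thus $\mathcal V_0=\mathcal K_h(H,g)$ is a hyperplane in $\mathcal L$. The iterate $x_1$ minimizes

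$$\langle x,(H+\eta\omega(0)^2I)x\rangle-2\langle g,x\rangle$$

over this hyperplane. Its coordinates do not depend on $n$, and they are continuous in $(\nu,s,\eta)$, including at $\eta=0$.

First let $\eta=0$. We use the Lagrange interpolation description of the next-to-last Krylov step; compare [12]. The numbers $L_i=\prod_{i'\ne i}(1-\nu_i/\nu_{i'})^{-1}$ satisfy $\sum_iL_iP(\nu_i)=P(0)$ for all polynomials $P$ of degree at most $h$. Also,

$$\mathcal V_0=\{P(H)x^\star:\deg P\le h,\ P(0)=0\}.$$

In eigencoordinates, the vector $(L_i/x_i^\star)_i$ is therefore normal to $\mathcal V_0$ and has inner product one with $x^\star$. Since $x_1$ is the $H$-orthogonal projection of $x^\star$ onto $\mathcal V_0$,

$$(x_1)_i=x_i^\star-\frac{\sigma L_i}{\nu_ix_i^\star},\qquad \sigma^{-1}=\sum_i\frac{L_i^2}{\nu_i(x_i^\star)^2}.\tag{A.2}$$

Put $P_1=\prod_{j\ne3}\lambda_j/(\lambda_j-1)$ and $P_2=\prod_{j\ne3}\lambda_j/(\lambda_j-2)$. Both exceed one. The coefficients belonging to $u_-$ and $u_+$ are $2P_1$ and $-P_2$. The coefficient $L_0$ belonging to $\mathbf 1_0$ satisfies

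$$L_0^{-1}=99\cdot49\cdot9\cdot(100/\nu-1)\prod_{4\le j<h}(1-10^{3-j})>2 .$$

Define $m$, $F_1$, and $F_2$ by the first equalities below. The second equalities hold at $\eta=0$, by (A.2):

$$\begin{aligned}
m&=\langle x_1,\hat\xi\rangle/\|\xi_0\|=\sigma(P_2/2+2P_1)/\|\xi_0\|>0,\\
F_1&=\langle x_1,\mathbf 1_3\rangle-1=\sigma(P_2/2-2P_1),\\
F_2&=m-\langle x_1,\mathbf 1_0\rangle=m-s+\sigma L_0/(100s).
\end{aligned}$$

We need $F_1=F_2=0$.

The ratio $P_2/P_1$ is $(\nu-1)/(\nu-2)$ times the factor $\frac98\cdot\frac{99}{98}\cdots$, which lies in $(1,2)$. Hence $F_1>0$ at $\nu=9/4$ and $F_1<0$ at $\nu=3$.

Next, $\sigma^{-1}\ge8P_1^2+P_2^2$ gives $\sigma\le1/9$ and $m\le1/2$. Thus $F_2<0$ at $s=1$. As $s\to0$ we have $\sigma/s^2\to100/L_0^2$, so $F_2/s\to L_0^{-1}-1>1$, uniformly in $\nu$. Fix $s_0\in(0,1)$ such that $F_2>0$ at $s=s_0$ for all $\nu$.

By compactness, these four strict boundary inequalities persist for small $\eta$. So do a bound $m\in[m_0,2]$, the boundedness of $x_1$, and the nonvanishing of the residual, which at $\eta=0$ follows from (A.2).

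The Poincaré–Miranda theorem [9] states that a continuous map from a rectangle to $\mathbb R^2$ has a zero if its $i$th component has opposite signs on the two sides where the $i$th variable is extreme, for $i=1,2$. At a zero of $(F_1,F_2)$, the iterate $x_1$ has the form required in $(I_0)$. Finally, $r_1\in\mathcal L$ is nonzero and orthogonal to $\mathcal V_0$, so $\mathcal V_1=\mathcal L$. ∎

### A.3. Passing the pattern to the next group

Let $a_i$ be the value of $x^\star$ on group $i$. For $i\ne3$ put

$$g_i=(\lambda_i+\eta\omega(a_i)^2)a_i,\qquad \Phi_i(y)=\frac{g_i}{\lambda_i+\eta\omega(y)^2}.$$

Uniformly in $y$, we have $\Phi_i(y)=a_i(1+O(\eta))\in[a_i/2,2a_i]$. If $x=\mathbf 1_3+\sum_{i\ne3}\beta_i\mathbf 1_i+e$ with $e\in\mathcal B_t$, then

$$g-Hx=\eta\omega(1)^2\mathbf 1_3+\sum_{i\ne3}(g_i-\lambda_i\beta_i)\mathbf 1_i-He.\tag{A.3}$$

Suppose that the previous iterate has the constant value $y$ on group $i$ and that $\beta_i=\Phi_i(y)$. Then the constant part of $v$ in (A.1) vanishes on that group. Likewise, $v$ vanishes on group $3$ if the previous iterate equals one there.

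**Lemma A.2.** *Let $\eta$ be sufficiently small, let $t<R$, and assume $(I_t)$. Then $H$ can be defined on $\mathcal B_t$, symmetric and with spectrum in $[c,C]$, so that the next two iterates are those of Step 1 below. Their residuals are nonzero, and $(I_{t+1})$ holds. The constants and the threshold for $\eta$ do not depend on $t$.*

*Proof.* Write $j=j(t)$, $j_+=j(t+1)$, $a=a_j$, and $\lambda=\lambda_j$.

**Step 1: the prescribed iterates.** On group $j$, let $w=\omega(m\pi_t)$ and $d=1/w$. Let $y_0$ be the value of $x_{2t+1}$ on group $j_+$. For $\tau\in(0,1/2]$, to be chosen in Step 2, put

$$y'=(1-\tau)a,\qquad y''=a/2,\qquad y_1=\Phi_{j_+}(y_0),\qquad m_+=\Phi_{j_+}(y_1)\in[1/2,2].$$

We prescribe $x'=x_{2t+2}$ and $x''=x_{2t+3}$ as follows.

| Iterate | Group $j$ | Group $j_+$ |
|---|---|---|
| $x_{2t+1}$ | $m\pi_t$ | $y_0$ |
| $x'$ | $y'd/\mathbb Ed$ | $y_1$ |
| $x''$ | $y''$ | $m_+\pi_{t+1}$ |

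Group $3$ keeps the value one. Every remaining group $i$ is updated by $\Phi_i$ at each step, and all other coordinates stay zero.

On group $j$, let $w'=\omega(x')$ and $d'=1/w'$. The components of $x'$ and $x''$ in $\mathcal B_t$ are

$$e'=y'\,(d/\mathbb Ed-\mathbf 1_j)\in\mathcal P_t,\qquad e''=m_+\xi_{t+1}.$$

Both $w$ and $w'$ are strictly decreasing functions of $|\pi_t|$, so their covariance $\operatorname{Cov}(w,w')$ over group $j$ is positive. The vectors $w$, $w'$, and $e'$ depend continuously on $(m,a,\tau)$ in the compact set $[m_0,2]\times[s_0,1]\times[0,1/2]$. Hence this covariance, the entries of $w$ and $w'$, and the norms $\|e'\|$ and $\|e''\|$ all lie in $[c,C]$.

Put $\gamma'=g_j-\lambda y'$ and $\gamma''=g_j-\lambda y''$, and define

$$\rho=\frac{\gamma'-\eta y'\,\mathbb Ew/\mathbb Ed}{y''\operatorname{Cov}(w,w')}.$$

Let $G$ be the symmetric $2\times2$ matrix with entries

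$$\begin{aligned}
G_{11}&=y'\gamma'-\eta(y'/\mathbb Ed)^2,\\
G_{12}&=-\rho\,\omega(y_0)\,\omega(y_1)\|e''\|^2,\\
G_{22}&=y''\gamma''-\eta\big((y'')^2\|w'\|^2+\omega(y_1)^2\|e''\|^2\big).
\end{aligned}$$

**Step 2: the choice of $\tau$.** We have $\gamma'=\lambda a\tau+O(\eta)$ and $\gamma''=\lambda a/2+O(\eta)$. Therefore, uniformly in $\tau$,

$$G_{11}=\lambda a^2\tau(1-\tau)+O(\eta),\qquad G_{22}=\lambda a^2/4+O(\eta),\qquad G_{12}=O(\tau+\eta).$$

In particular, $\det G\ge c\tau-C\tau^2-C\eta$. Fix a small constant $\tau_0$ and then decrease $\eta_0$, so that $G\succeq cI$ and $\rho>0$ for all $\tau\in[\tau_0/2,\tau_0]$.

We also need $e'$ and $d'-(\mathbb Ed')\mathbf 1_j$ to form a basis of $\mathcal P_t$. Let $0<d_1<d_2<d_3$ be the values of $d$. The two vectors are dependent exactly when the second divided difference of $y\mapsto1/\omega(uy)$ at $d_1,d_2,d_3$ vanishes for $u=y'/\mathbb Ed$.

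This divided difference is analytic in $u\in\mathbb R$. Its $i$th Taylor coefficient at zero is that of $1/\omega$ times the second divided difference of $y^i$, which is positive for $i\ge2$. Since $1/\omega$ is even and nonconstant, one of these coefficients is nonzero. The divided difference therefore vanishes on no interval.

Choose $\tau$ to be the smallest maximizer in $[\tau_0/2,\tau_0]$ of the Gram determinant of the two vectors. The maximum is positive and continuous in $(m,a)$, so it is at least $c$. Consequently, there is a unique $\chi\in\mathcal P_t$ with

$$\langle\chi,e'\rangle=G_{12},\qquad \langle\chi,d'\rangle=\gamma''\,\mathbb Ed'-\eta y''\,\mathbb Ew',\tag{A.4}$$

and it satisfies $\|\chi\|\le C$.

**Step 3: the matrix.** Set

$$\zeta_0=y''\big(w'-(\mathbb Ew')\mathbf 1_j\big),\qquad \zeta=\zeta_0+\omega(y_1)e''\in\mathcal B_t,$$

and

$$\begin{aligned}
f'&=\gamma'\mathbf 1_j-\eta\frac{y'}{\mathbb Ed}\,w-\rho\,w\zeta_0-\rho\,\omega(y_0)\,\omega(y_1)e'',\\
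f''&=\chi+\frac{G_{22}}{\|e''\|^2}\,e''.
\end{aligned}$$

On group $j$, the vector $f'$ is a function of $|\pi_t|$, and its mean is zero by the definition of $\rho$. Thus $f',f''\in\mathcal B_t$, and both have norm at most $C$. Using this zero mean, $dw=1$, and $\mathbb E\zeta_0=0$, we obtain

$$\langle e',f'\rangle=\frac{y'}{\mathbb Ed}\langle d,f'\rangle=G_{11},\qquad \langle e'',f'\rangle=G_{12}=\langle e',f''\rangle,\qquad \langle e'',f''\rangle=G_{22}.$$

Extend $e'/\|e'\|$ and $e''/\|e''\|$ to an orthonormal basis of $\mathcal B_t$. The requirements $He'=f'$ and $He''=f''$ prescribe the first two columns of $H$ in this basis. These columns consist of a symmetric $2\times2$ block $\tilde G\succeq cI$ and a last row $\beta^T$, both bounded. Complete the matrix as

$$H|_{\mathcal B_t}=\begin{pmatrix}\tilde G&\beta\\ \beta^T&1+\beta^T\tilde G^{-1}\beta\end{pmatrix}.$$

This matrix is positive definite, has bounded entries, and has determinant $\det\tilde G\ge c$. Its spectrum therefore lies in $[c,C]$.

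**Step 4: verification of $x'$.** The vector $W_{2t+2}x'$ is constant on each group, so it belongs to $\mathcal L\subseteq\mathcal V_{2t+1}$. By (A.3), the vector $v$ of (A.1) equals $\rho\zeta_0$ on group $j$, equals $\rho\,\omega(y_1)e''$ on group $j_+$, and vanishes elsewhere. Hence $v=\rho\zeta$. This is a nonzero element of $\mathcal B_t$, which is orthogonal to $\mathcal V_{2t+1}$. Thus $x_{2t+2}=x'$ and $\mathcal V_{2t+2}=\mathcal V_{2t+1}\oplus\operatorname{span}\{\zeta\}$.

**Step 5: verification of $x''$.** The vector $W_{2t+3}x''-\zeta$ is constant on each group, so $W_{2t+3}x''\in\mathcal V_{2t+2}$. By (A.3), we now have

$$v=v_0-\left(\frac{G_{22}}{\omega(y_1)\|e''\|^2}+\eta\,\omega(y_1)\right)e'',\qquad v_0=d'(\gamma''\mathbf 1_j-\chi)-\eta y''w'.$$

The second equation in (A.4) says that $\mathbb Ev_0=0$. Hence $v\in\mathcal B_t$ and $v\perp\mathcal V_{2t+1}$. Furthermore, $\langle v_0,w'\rangle=\gamma''-\eta y''\|w'\|^2$. The definition of $G_{22}$ then gives

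$$\langle v,\zeta\rangle=y''\langle v_0,w'\rangle-G_{22}-\eta\,\omega(y_1)^2\|e''\|^2=0 .$$

Thus $v\perp\mathcal V_{2t+2}$ and $x_{2t+3}=x''$. Since $G_{22}>0$, we have $v\ne0$. Both new residuals lie in $\mathcal B_t$, so $(I_{t+1})$ holds. ∎

### A.4. Completion of the proof

Lemmas A.1 and A.2 define $H$, with spectrum in $[c,C]$, and determine $x_1,\dots,x_T$. These iterates have entries bounded by $C$ and nonzero residuals. Also $1\le\|x^\star\|^2\le h$.

**The minimizer.** For $a\in[0,1]$ and all real $y$,

$$\phi(y)-\phi(a)-\phi'(a)(y-a)\ge-C(y-a)^2 .$$

For $|y|\le2$ this is Taylor's theorem. For $|y|>2$ it follows from $\phi(y)\ge\phi(a)$ and $|y-a|\ge1$. Stationarity now gives

$$\mathcal J(x)-\mathcal J(x^\star)\ge\mu\,(c/\eta-C)\,\|x-x^\star\|_2^2.$$

Hence $x^\star$ is the unique global minimizer for small $\eta$.

**Part (a).** On group $j(t)$, the minimizer equals $a\ge s_0$. The iterate $x_{2t+1}$ is a multiple of $\pi_t$ there, and $x_{2t+2}$ is a multiple of $d$. Minimizing over the multiples gives

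$$\|x_{2t+1}-x^\star\|\ge\frac{3a}{\sqrt{11}},\qquad \|x_{2t+2}-x^\star\|\ge a\left(1-\frac{(\mathbb Ed)^2}{\|d\|^2}\right)^{1/2}\ge c.\tag{A.5}$$

This proves the first inequality in (a).

For the second, put $\hat x=H^{-1}g$, so that $\|\hat x-x^\star\|=O(\eta)$. Writing $\|x\|_H^2=\langle x,Hx\rangle$, we have $\|Ax-b\|_2/\|b\|_2=\|x-\hat x\|_H/\|\hat x\|_H$. Let $\tilde x$ be the $H$-orthogonal projection of $\hat x$ onto $W_\ell^{-1}\mathcal V_{\ell-1}$. Then $\|\tilde x\|\le C$, and optimality of $x_\ell$ gives

$$c\le\|x_\ell-\hat x\|_H^2\le\|\tilde x-\hat x\|_H^2+C\eta .$$

The claim follows for small $\eta$.

For the values in Remark 4.2, note that $a=1$ and $m=1+O(\eta)$ when $t\ge1$. With $p=1$ and $\varepsilon=10^{-3}$, the values of $d$ are within $10^{-6}+O(\eta)$ of $1,\sqrt2,\sqrt3$, with frequencies $\frac18,\frac48,\frac38$. The bounds in (A.5) then exceed $0.9$ and $0.15$. Division by $\|x^\star\|\le\sqrt5$ gives the stated errors.

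**Part (b).** We have $Q_\ell=(\mu/\eta)(W_\ell^{-1}HW_\ell^{-1}+\eta I)$, and the weights lie in $[c,C]$. Hence $\kappa(Q_\ell)\le C$.

Fix $\ell\le T$. Choose $t$ with $\ell\in\{2t+2,2t+3\}$, or $t=0$ if $\ell=1$. The weights are a function of $|\pi_t|$ on group $j(t)$ and are constant on each other group.

If $t\ge1$, the space $\mathcal L\oplus\mathcal B_t$ has dimension $h+4$, contains $g$, and is invariant under $H$ and $W_\ell$. If $t=0$, we add the restrictions of $\xi_0$ to the sets $|\pi_0|=2$ and $|\pi_0|=3$, whose sum is $\xi_0$. This adds one orthogonal direction, on which $H$ is the identity, and again gives an invariant space. In both cases $\bar A_\ell^Tb$ lies in a $Q_\ell$-invariant space of dimension at most $h+5$. This proves the claim about CG.

It remains to count distinct eigenvalues. In a basis of fixed functions of $\pi_i$ and $\pi_{i+1}$, the matrix $H|_{\mathcal B_i}$ is determined by $j(i)$ and the numbers $m,y_0$ of that stage. For $i\ge3$ these are $y_0=1/2$ and $m=\Phi_{j(i)}(\Phi_{j(i)}(1/2))$. Hence at most five types of block occur.

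Set $\mathcal B_{-1}=\mathcal B_R=\{0\}$ and $\mathcal E_i=\mathcal F_i+\mathcal B_{i-1}+\mathcal B_i$. The following spaces are invariant under $H$ and $W_\ell$:

- the space $\mathcal L+\mathcal E_t$;
- every $\mathcal B_i$ whose vectors vanish on group $j(t)$;
- if $t\ge1$, for each two-dimensional space $\Pi$ of linear forms containing $\psi_t$, the space $\mathcal L+\sum_i\mathcal E_i$, summed over the nine indices with $j(i)=j(t)$ and $\psi_i\in\Pi$.

In the last case, $\mathbf 1_{j(t)}$ and the nine spaces $\mathcal F_i$ span the 64-dimensional space of functions of the forms in $\Pi$. That space is closed under multiplication by the weights. All other summands are supported on groups with constant weights.

Each listed space has dimension at most $C$. For fixed $\ell$, the restriction of $Q_\ell$ to it is determined, up to similarity, by the block types involved and by the coefficients in $\mathbb F_8$ relating at most nine forms. There are at most $C$ possibilities. On the orthogonal complement of all these spaces, $H$ is the identity, and $W_\ell$ has at most $h+3$ distinct eigenvalues. This proves (b).

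**Part (c).** Since $W_1$ is a multiple of the identity, S-GKS has the same first iterate as PS-GKS and the same space $\mathcal V_1=\mathcal L$, which contains $x^\star$. For $\ell\ge2$, we may therefore test the optimality condition of S-GKS, or of exact IRLS, with $e_\ell=x_\ell-x^\star$. This gives

$$\langle(H+\eta W_\ell^2)e_\ell,e_\ell\rangle=\eta\big\langle(\omega(x^\star)^2-\omega(x_{\ell-1})^2)x^\star,e_\ell\big\rangle .$$

Since $\omega$ is bounded and locally Lipschitz, $|\omega(a)^2-\omega(y)^2|\le C|a-y|$ for $a\in[0,1]$ and all $y$. Hence $\|e_\ell\|\le C\eta\|e_{\ell-1}\|$. Both methods have $\|e_1\|\le C\|x^\star\|$, so (c) follows after enlarging $C$. ∎

## Appendix B. Proof of Theorem 4.4

Here norms are Euclidean, constants depend only on $\omega$ and $\Gamma$, and $\eta\le1$. Put $H=(\eta/\mu)A^TA$, $W_\star=\operatorname{diag}(\omega(x^\star))$, and $z^\star=W_\star x^\star$. Let $e_i=x_i-x^\star$ and $u_i=(W_i-W_\star)x^\star$.

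Choose $\mathcal I$ in (4.1) to contain the support of $x^\star$. Then $u_i$ is supported in $\mathcal I$. Since $\omega$ is bounded and locally Lipschitz, $\|u_i\|\le C\|e_{i-1}\|$.

For $1\le i\le\ell$, stationarity of $x^\star$ gives

$$\frac\eta\mu W_ir_i=(H+\eta W_i^2)e_i+\eta(W_i+W_\star)u_i.\tag{B.1}$$

The lower bound on the weights then implies $(\eta/\mu)\|r_i\|\le C(\|e_i\|+\eta\|e_{i-1}\|)$. Since $r_i\perp z_i$, we also have $e_i^TW_ir_i=-(z^\star+u_i)^Tr_i$. Multiplying (B.1) by $e_i^T$ therefore yields

$$\|e_i\|^2\le C\eta\|e_i\|\|e_{i-1}\|+C\big(\|e_i\|+\eta\|e_{i-1}\|\big)\big(|q_i^Tz^\star|+\alpha_i\|e_{i-1}\|\big).$$

Let $\Delta_i=\operatorname{dist}(z^\star,\mathcal V_i)$, so that $(q_i^Tz^\star)^2=\Delta_{i-1}^2-\Delta_i^2$. Young's inequality gives

$$\|e_i\|^2\le C_1\big(\Delta_{i-1}^2-\Delta_i^2\big)+C_1(\eta^2+\alpha_i^2)\|e_{i-1}\|^2.\tag{B.2}$$

Because $z_i\in\mathcal V_{i-1}$ and $z_i-z^\star=W_ie_i+u_i$,

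$$\Delta_{i-1}^2\le C_2\big(\|e_i\|^2+\|e_{i-1}\|^2\big).\tag{B.3}$$

Choose $\eta_1$ with $C_1\eta_1^2\le1/4$, and add $1/(4C_2)$ times (B.3) to (B.2). For $E_i=C_1\Delta_i^2+\frac34\|e_i\|^2$ this gives

$$E_i\le\Big(C_1-\frac1{4C_2}\Big)\Delta_{i-1}^2+\Big(\frac12+C_1\alpha_i^2\Big)\|e_{i-1}\|^2\le\varrho\,(1+2C_1\alpha_i^2)\,E_{i-1},$$

where $\varrho=\max\{2/3,\,1-1/(4C_1C_2)\}<1$. By (4.1), $E_\ell\le\varrho^\ell\exp(2C_1S)E_0$. Since $E_0\le C\|x^\star\|^2$ and $S\ge1$, the theorem follows. ∎
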